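# Truncation and exact pruning for the optimistic lexicographic criterion in random binary possibilistic decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The lexicographic refinement of optimistic possibilistic utility ranks policies by their full matrices of trajectories. We ask how much of these matrices, and how much of the decision tree, an optimal decision typically needs. We answer for the random trees of Ben Amor, El Khalfi, Fargier and Sabbadin. These are complete binary trees of horizon $h$, with $4^h$ leaves, whose random degrees are independent and uniform on a fixed scale of $k$ levels.

For $k\ge3$, backward induction restricted to the $l$ best trajectories has a threshold at $l=2^{\gamma_kh}$: its probability of returning an optimal policy tends to 0 for smaller exponents and to 1 for larger ones. The exponent $\gamma_k$ is asymptotic to $1/\log_2k$. For $k\ge10$, which includes the benchmark value, we give an algorithm that is always exact and has expected running time $O(2^h)$. This is the square root of the size of the tree, and it is optimal up to a constant factor.

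*Keywords:* Possibilistic decision trees; Lexicographic comparisons; Drowning effect; Pruning; Average-case analysis

## 1. Introduction

Qualitative decision theory evaluates acts on an ordinal scale [1], and its criteria can be optimized in decision trees by backward induction [2]. They leave many policies tied, a weakness known as the drowning effect. Fargier and Sabbadin [3] removed it from one-step problems by lexicographic comparisons. Ben Amor, El Khalfi, Fargier and Sabbadin extended these comparisons to finite-horizon problems [4] and to stationary ones [5].

The refined criterion is expensive. A policy is represented by a matrix with one line per trajectory, and the exact algorithm of [4] visits the whole tree. The bounded algorithm of [4] keeps only the first $l$ lines, at the risk of losing optimality. Both were assessed experimentally up to horizon 7, the first on random trees and the second on random Markov decision processes. The complexity results that we know of [4,6] concern the worst case.

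This paper asks *how much information a lexicographically optimal decision typically needs*. We treat the optimistic criterion on the random binary trees of [4], with a fixed scale of $k$ levels, and obtain two answers.

- For $k\ge3$, the bounded algorithm needs $2^{\gamma_kh+o(h)}$ lines, where $\gamma_k>0$. In particular, it fails with probability tending to 1 if $l$ is polynomial in $h$.
- For $k\ge10$, an optimal policy can nevertheless be found, without any risk of error, in expected time $O(2^h)$. This is proportional to the size of the policy, whereas the tree has size $\Theta(4^h)$.

The closest precedent for the second result is alpha-beta search. It examines about the square root of a minimax tree in the best case [7], and also on average for almost all discrete distributions of leaf values [8]. These analyses do not apply here, because a lexicographic value accumulates the contributions of all outcomes of a chance node. Ballard [9] prunes chance nodes by bounding the values of unexplored subtrees, and our algorithm uses that idea. Our analysis rests on a max-type distributional recursion in the sense of [10]; see [11] for a recent example in game trees. The main difficulty is to show that two *optimized* policies are rarely close to a tie.

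Section 2 sets out the model. Section 3 counts the best possible trajectories. Section 4 gives the threshold for the bounded algorithm, and Section 5 presents the pruning algorithm. All proofs are in the Appendix.

## 2. Background and problem statement

### 2.1. Random possibilistic decision trees

Fix $k\ge3$, and let $L=\{1/k,2/k,\dots,1\}$, $p=1/k$ and $\alpha=1-p$. Thus $\alpha$ is the second highest degree. Constants may depend on $k$ and on other fixed parameters, but never on the horizon.

A *state* of height 0 is a leaf. A state of height $t\ge1$ is a decision node with two actions. Each action leads to a chance node, also said to have height $t$, and we identify the action with this node. A chance node has a *main edge* and a *side edge*, each leading to a state of height $t-1$. The root has height $h$.

Main edges have possibility 1. The possibilities of side edges and the utilities of leaves are independent and uniform on $L$. We call possibilities and utilities *degrees*. For $k=10$, this is the model of [4, Section 6.1].

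A *policy* chooses an action at each decision node that it reaches, and is identified with the resulting subtree. It has $2^h-1$ decision nodes and $2^h$ trajectories.

### 2.2. Lexicographic comparisons and their truncation

The *line* of a trajectory lists its possibility degrees and its utility in increasing order. Lines are compared lexicographically. The *matrix* of a policy lists its lines from best to worst, with repetitions. The criterion $lmax(lmin)$ compares two matrices at the first line where they differ. Throughout, "optimal" refers to this criterion.

Let $\rho(w)$ be the matrix of an optimal policy of the subtree rooted in $w$. The criterion is a strictly monotonic weak order [4, Propositions 1 and 2], which has the following consequences.

- At a chance node, $\rho$ is obtained by adding the degree of each edge to the lines of the corresponding child, and merging.
- At a decision node $D$, $\rho(D)$ is the better of the matrices of its two actions.
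- A policy is optimal if and only if, at each decision node $D$ that it reaches, it chooses an action $C$ with $\rho(C)=\rho(D)$.

Raising a degree never worsens a matrix. We write $\delta^*$ for the optimal policy that takes the first action in case of a tie.

Bounded Lexicographic Backward Induction [4, Section 4.2], denoted BL-BI$(l)$, performs this recursion but keeps at most $l$ lines at each node. By induction, these are the first $l$ lines of $\rho(w)$. It compares the two actions on these lines, and retains the second action if they coincide.

**Example 1.** Let $k=10$ and $h=1$, and let both main edges lead to utility 1. Suppose that the side outcome has possibility 1 and utility 0.9 for the first action, and possibility 0.4 and utility 1 for the second. The matrices are $((1,1),(0.9,1))$ and $((1,1),(0.4,1))$. Only the first action is optimal, but BL-BI$(1)$ returns the second.

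## 3. Counting perfect trajectories

A trajectory is *perfect* if all its degrees equal 1. Perfect lines come first in a matrix, so an optimal policy maximizes their number. Let $N(w)$ be this maximum for the subtree rooted in $w$.

Consider a chance node $C$ with main child $w'$, side child $w''$ and side degree $\pi$, and a decision node $D$ with actions $C_1,C_2$. Then

$$N(C)=N(w')+\mathbf 1_{\{\pi=1\}}N(w''),\qquad N(D)=\max(N(C_1),N(C_2)).\tag{1}$$

Let $N_t$ denote the value of $N$ at a state of height $t$. Let $m_t$ be the largest integer $x$ such that $P(N_t\ge x)\ge1/2$.

**Proposition 1.** *The sequence $(m_t)$ is nondecreasing and has the following properties.*

*(i) $P(N_{t+j}<m_t)\le2^{-2^j}$ and $P(N_t>m_{t+j})\le2^{-j}$ for all $t,j\ge0$.*

*(ii) There is an integer $\Delta$ such that $m_{t+\Delta}\ge2m_t$ for all $t$.*

*(iii) The limit $\gamma=\gamma_k=\lim_t t^{-1}\log_2m_t$ exists and lies in $(0,1]$. Moreover, $m_t\le2^{\gamma t}$ for all $t$.*

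The exponent $\gamma_k$ decreases only slowly as the scale becomes finer. A decision maker who looks about $\log_2k$ stages ahead can find a side edge of degree 1, and each such edge roughly doubles the count. Put

$$g_k=\sum_{j\ge1}(1-p)^{2^j-2}.$$

**Proposition 2.** *For every real $q\ge1$,*

$$\frac1{\log_2(k+1)}\le\frac1{g_k}\le\gamma_k\le\frac{1+\log_2(1-p+p2^q)}q .$$

*In particular, $\gamma_k\log_2k\to1$ as $k\to\infty$, and $0.38<\gamma_{10}<0.59$.*

Repeated maximization could conceivably concentrate $N_t$ on a few values, making ties frequent. The next result excludes this at every exponential scale below the typical size of $N_t$.

**Proposition 3.** *Let $0\le\sigma<\gamma$. There is $c>0$ such that, for all large $t$ and every interval $I$ of length at most $2^{\sigma t}$,*
$$P(N_t\in I)\le2^{-ct}.$$

## 4. How many lines must be kept?

Proposition 3 shows that the decision at the root is almost always settled by the number of perfect lines. It is too weak to cover the exponentially many decisions of a policy, so we also count the lines that come next.

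A line has *type* $j$ if $j$ of its entries equal $\alpha$ and the others equal 1. A matrix starts with its lines of type 0, followed by those of type 1, and so on. Let $c_j(w)$ be the number of lines of type $j$ in $\rho(w)$.

**Proposition 4.** *For every $K>0$ there is an integer $J$ with the following property. For all large $t$, the actions $C_1,C_2$ of a decision node of height $t$ satisfy*
$$P\big(c_j(C_1)=c_j(C_2)\text{ for all }j<J\big)\le2^{-Kt}.$$

Thus, for fixed $\varepsilon>0$, a bounded number of *counts* settles all decisions of height at least $\varepsilon h$, with probability tending to 1. The bounded algorithm stores repeated lines one by one, and this determines its threshold.

**Proposition 5.** *Fix $k\ge3$ and $\varepsilon>0$. As $h\to\infty$, the probability that BL-BI$(l)$ returns an optimal policy of the random tree*

*(i) tends to 0 if $l\le2^{(\gamma_k-\varepsilon)h}$;*

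*(ii) tends to 1 if $l\ge2^{(\gamma_k+\varepsilon)h}$.*

## 5. Exact optimization by pruning

### 5.1. Estimating the number of perfect trajectories

An action can be discarded as soon as it is known to have fewer perfect trajectories than the other. By Proposition 3, a rough estimate usually suffices. Algorithm 1 follows only edges of degree 1. It abandons a path after $r$ chance nodes at which that path has failed to branch.

```
Algorithm 1: Estimate(w, r)
Data: a node w and an integer r ≥ 0 (r ≥ 1 if w is a chance node)
Result: a lower bound on N(w)

if w is a leaf then return 1 if u(w) = 1, and 0 otherwise
if w is a decision node with actions C1, C2 then
    if r = 0 then return 0
    return max(Estimate(C1, r), Estimate(C2, r))
if w is a chance node with main child w' and side child w'' then
    if the side edge has degree 1 then
        return Estimate(w', r) + Estimate(w'', r)
    return Estimate(w', r − 1)
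```

We write $\|X\|_3=(E|X|^3)^{1/3}$.

**Proposition 6.** *For a node $w$ of height $t$,*
$$0\le N(w)-\mathrm{Estimate}(w,r)\le2^{t-r}.$$
*The number $X$ of nodes visited satisfies $\|X\|_3=O((2+2p)^t)$. If $k\ge5$, it also satisfies $\|X\|_3=O(\kappa^r)$, where $\kappa=2(k-1)/(k-4)$.*

### 5.2. The pruning algorithm

Algorithm 2 works from the root downwards. It compares matrices only when the estimates are too close to decide.

```
Algorithm 2: Solve(D)
Data: a state D of height t and a fixed rational σ in [0, 1)
Result: sets δ to an optimal policy of the subtree rooted in D

if D is a leaf then return
r ← ⌈(1 − σ) t⌉
E1 ← Estimate(C1, r);  E2 ← Estimate(C2, r)
if |E1 − E2| > 2^(t − r) then
    δ(D) ← the action with the larger estimate
    call Solve on the two children of δ(D)
else    // D is said to be "close"
    call Solve on the four children of C1 and C2
    build the matrices of the two resulting policies
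    δ(D) ← an action with the better matrix
```

We assume that the tree is given in memory, and that following an edge or reading a degree takes unit time.

**Proposition 7.** *Algorithm 2 returns an optimal policy for every assignment of the degrees.*

*(i) For every $k\ge10$, there is a $\sigma$ for which its expected running time on the random tree is $O(2^h)$. For $k=10$, one can take $\sigma=3/8$.*

*(ii) For $3\le k\le9$ and $\sigma=0$, its expected running time is at most $h^{O(1)}(2+2/k)^h$.*

The order of the bound in (i) cannot be improved, even if only accesses to the tree are charged. Nor does it hold in the worst case.

**Proposition 8.** *An algorithm that always returns an optimal policy reads at least $2^{h-1}$ degrees on every tree of the model. On some tree, it reads at least $4^h-2^h$ degrees.*

## 6. Conclusion

On random binary trees, truncating the matrices requires exponentially many lines, because the first lines are copies of one another. The same abundance of copies makes exact pruning effective, since their number is easy to estimate and rarely close for two actions. With at least ten levels, the optimistic lexicographic criterion can be optimized in expected time proportional to the size of the answer.

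We do not have a closed form for $\gamma_k$, and we do not know whether time $O(2^h)$ is attainable for $3\le k\le9$. The proofs do not cover the pessimistic criterion, whose worst line has no fixed form. They also use the independence of disjoint subtrees, which is lost in Markov decision processes with shared successors.

## Appendix. Proofs of propositions

### Proof of Proposition 1

A state of height $t+j$ has $2^j$ descendants of height $t$ along main edges. By (1), $N_{t+j}$ is at least the maximum of $2^j$ independent copies of $N_t$. Hence $(m_t)$ is nondecreasing, and

$$P(N_{t+j}<x)\le P(N_t<x)^{2^j}.\tag{2}$$

Taking $x=m_t$ gives the first part of (i). Taking $x=m_{t+j}+1$ gives $1/2<\exp(-2^jP(N_t\ge x))$, which implies the second.

Each state of height $s$ satisfies $N\ge m_s$ with probability at least $1/2\ge p$, independently of the others. These states can therefore play the role of leaves of utility 1. Since (1) is monotone and homogeneous, $N_{s+t}$ stochastically dominates $m_sN_t$. Thus $m_{s+t}\ge m_sm_t$.

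As $P(N_1\ge2)>0$, inequality (2) gives $m_\Delta\ge2$ for some $\Delta$. This proves (ii).

Finally, $m_s^{\lfloor t/s\rfloor}\le m_t\le2^t$ for $t\ge s\ge1$. So $t^{-1}\log_2m_t$ converges to its supremum, which lies in $[1/\Delta,1]$. ∎

### Proof of Proposition 2

**Lower bound.** Scan, in breadth-first order, the chance nodes reachable from the root along main edges. Stop at the first whose side edge has degree 1. If the tree is exhausted, continue with fictitious independent trials.

The number $n$ of trials is geometric with mean $k$, and the scan stops at stage $G=\lfloor\log_2(n+1)\rfloor$. Since $P(G\ge j)=(1-p)^{2^j-2}$, we have $EG=g_k$. Jensen's inequality gives $g_k\le\log_2(k+1)$.

Let $f(t)=(p/2)2^{t/g_k}$. We show by induction that $EN_t\ge f(t)$; this is clear for $t=0$.

- If $G\le t$, the two subtrees below the node found have not been examined. The conditional mean of $N_t$ is then at least $2f(t-G)$.
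- If $G>t$, no leaf has been examined. The conditional mean is at least $p\ge2f(t-G)$.

By convexity, $EN_t\ge2f(t-g_k)=f(t)$.

On the other hand, Proposition 1 and $N_t\le2^t$ give

$$EN_t\le m_t+\sum_{j=0}^{t-1}m_{t+j+1}2^{-j}+2^tP(N_t>m_{2t})\le(2t+2)2^{\gamma t}.$$

Therefore $\gamma\ge1/g_k$.

**Upper bound.** In (1), use $\max(a,b)^q\le a^q+b^q$ and $(a+b)^q\le2^{q-1}(a^q+b^q)$. This yields
$$EN_{t+1}^q\le2(1-p+p2^q)\,EN_t^q.$$
The bound follows because $m_t^q\le2EN_t^q$.

The choice $2^q=k/\log_2k$ gives the asymptotic statement. For $k=10$, use $g_{10}<2.62$ and $q=4$. ∎

### Proof of Proposition 3

The proof counts subset sums, in the tradition of the Littlewood–Offord problem [12]. Its role is similar to that of the winner-gap bounds of [13].

Choose $\theta\in(0,1)$ with $\gamma(1-\theta)>\sigma$, and put $n=\lfloor\theta t\rfloor$. The *spine* of length $n$ starts at the root. At each of $n$ stages, it takes the action with larger $N$ (the first in case of a tie) and then the main edge.

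For $t-n\le s<t$, let $e_s$ be the side edge that leaves the spine towards a state $w_s$ of height $s$. Put $a_s=N(w_s)$. Call the index $s$

- *free* if $e_s$ has degree less than 1;
- *regular* if $m_{s-2}\le a_s\le m_{s+2}$.

**Step 1: many indices are free and regular.** There are $2^n$ possible spines. So the probability that fewer than $\beta n$ indices are free is at most
$$2^np^{(1-\beta)n}\sum_{i<\beta n}\binom ni.$$
Since $2p\le2/3$, this is exponentially small for a suitable constant $\beta>0$.

The event that the spine and its set of free indices take given values does not depend on the subtrees rooted in the free $w_s$. Indeed, these subtrees do not contribute to (1) at any ancestor. Conditionally on this event, they are therefore independent and have their original distribution.

By Proposition 1(i), each free index is then regular with probability at least $1-1/16-1/4>1/2$. By Hoeffding's inequality, at least $\beta n/2$ indices are free and regular, except with exponentially small probability.

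Put $\Gamma=\Delta+4$ and $n'=\beta n/(2\Gamma)$. Outside the exceptional events, some residue class modulo $\Gamma$ contains at least $n'$ free regular indices.

**Step 2: subset sums are separated.** If $s<s'$ are regular and in the same class, then
$$a_{s'}\ge m_{s+2+\Delta}\ge2m_{s+2}\ge2a_s.$$
In a sequence that at least doubles at each step, every term exceeds the sum of its predecessors by at least the first term. Also, for large $t$, every regular $s$ has $a_s\ge m_{t-n-2}>2^{\sigma t}$. Hence two distinct sets of regular indices in one class have sums $\sum a_s$ that differ by more than $2^{\sigma t}$.

**Step 3: counting.** Let $\Omega$ be the set of all assignments of the random degrees; they are equally likely. Fix a residue class, and let $A(\omega)$ be the set of its free regular indices under $\omega\in\Omega$. Let $\mathcal E$ consist of the $\omega$ with $N_t(\omega)\in I$ and $|A(\omega)|\ge n'$.

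For $\omega\in\mathcal E$ and $R\subseteq A(\omega)$, obtain $\omega^R$ by raising to 1 the degrees of the edges $e_s$ with $s\in R$. The values of the actions on the spine do not decrease, and those of their competitors are unchanged. So the spine and all the $a_s$ are unchanged, and
$$N_t(\omega^R)=N_t(\omega)+\sum_{s\in R}a_s.$$

From $\omega^R$ we can thus recover the regular indices, and locate $\sum_{s\in R}a_s$ in an interval of length at most $2^{\sigma t}$. By Step 2, this determines $R$. There remain at most $(k-1)^{|R|}$ possibilities for $\omega$. Consequently,

$$|\Omega|\ge\sum_{\omega\in\mathcal E}\ \sum_{R\subseteq A(\omega)}(k-1)^{-|R|}\ge|\mathcal E|\Big(\frac k{k-1}\Big)^{n'}.$$

So $P(\mathcal E)\le(1-p)^{n'}$. Summing over the $\Gamma$ classes and adding the exceptional probabilities of Step 1 completes the proof. ∎

### Proof of Proposition 4

In a tree of height $t$, a *$J$-ladder* is a path from the root to a state of height at least $\gamma t/5$ such that exactly $J$ of its chance edges have degree $\alpha$ and the others have degree 1.

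We use Harris's inequality [14]. For independent variables with values in finite chains, an increasing event $A$ and a decreasing event $B$ satisfy $P(A\cap B)\le P(A)P(B)$.

**Lemma 1.** *For fixed $J$, the policy $\delta^*$ contains a $J$-ladder except with probability $2^{-\Omega(t^2)}$.*

*Proof.* Let $t$ be large and $d=\lceil2\log_2t\rceil$. Consider two events:

(a) $N_t\ge2^{\gamma t/3}$;

(b) no decision node of height at least $d$ has a policy whose side edges all have degree 1 during its first $d$ stages.

Since $m_{\lfloor t/2\rfloor}\ge2^{\gamma t/3}$, event (a) fails with probability at most $2^{-2^{t/2}}$. A node has $2^{2^d-1}$ policies on $d$ stages, each with $2^d-1$ side edges. So (b) fails with probability at most $4^t(2p)^{2^d-1}=2^{-\Omega(t^2)}$.

Let $U$ be the set of side edges and leaves of degree 1. It determines (a) and (b). Condition on a value of $U$ for which both hold. The remaining degrees are independent and uniform on $L\setminus\{1\}$, whose largest element is $\alpha$.

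Fix a policy $\delta$ with $P(\delta^*=\delta\mid U)>0$, and let $s=\lfloor\gamma t/4\rfloor$. A state of height $s$ lies on at most $2^s$ trajectories of $\delta$. By (a), $\delta$ therefore reaches at least $2^{\gamma t/12}$ states of height $s$ along edges of degree 1.

From each of these states, descend in $\delta$ through an uppermost edge of degree less than 1, and repeat until $J$ such edges have been crossed. By (b), this takes at most $Jd$ stages, so it ends at height at least $\gamma t/5$. We obtain at least $2^{\gamma t/12}$ disjoint sets of $J$ edges, chosen as a function of $U$ and $\delta$ only. If all edges of one set have degree $\alpha$, then $\delta$ contains a $J$-ladder.

Let $B_\delta$ be the event that no set has this property. It is a decreasing event of the remaining degrees on $\delta$, and
$$P(B_\delta\mid U)\le\exp(-p^J2^{\gamma t/12}).$$

Now fix the degrees outside $\delta$. The event $\{\delta^*=\delta\}$ is increasing in the degrees on $\delta$. Indeed, raising one of them weakly improves the chosen action at each ancestor and leaves the competing action unchanged. Harris's inequality, averaged over the outside degrees, gives

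$$P(B_\delta,\ \delta^*=\delta\mid U)\le\exp(-p^J2^{\gamma t/12})\,P(\delta^*=\delta\mid U).$$

Summing over $\delta$ proves the lemma. ∎

Put $F(w)=\sum_jc_j(w)x^j$. At a chance node,
$$F(C)=F(w')+\chi(\pi)F(w''),\tag{3}$$
where $\chi(1)=1$, $\chi(\alpha)=x$, and $\chi=0$ elsewhere. At a decision node, $F$ is the polynomial of an optimal action. We first bound the probability that $F(\text{root})\equiv f\pmod{x^J}$ for a given polynomial $f$.

Fix a path from the root, and condition on degrees of its edges that make it a $J$-ladder. For $0\le j<J$, consider the chance node from which the $(j+1)$th edge of degree $\alpha$ starts, and let $v_j$ be its main child. The subtrees rooted in the $v_j$ are disjoint, lie off the path, and have height at least $\gamma t/5$.

If $\delta^*$ contains the path, expanding (3) along it gives

$$F(\text{root})=Q+\sum_{j<J}x^jF(v_j).\tag{4}$$

Here $Q$ collects the contributions of the end of the path and of the other subtrees attached to its chance nodes. The right-hand side of (4) is defined whether or not $\delta^*$ contains the path, and $Q,F(v_0),\dots,F(v_{J-1})$ are independent.

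Reveal these polynomials in that order. Once $Q,F(v_0),\dots,F(v_{j-1})$ are known, agreement with the coefficient of $x^j$ in $f$ prescribes the value of $c_0(v_j)=N(v_j)$. By Proposition 3 with $\sigma=0$, this value is taken with probability at most $2^{-c\gamma t/5}$.

There are at most $4^t$ paths to consider. With Lemma 1, we obtain

$$\sup_fP\big(F(\text{root})\equiv f\bmod x^J\big)\le4^t\,2^{-Jc\gamma t/5}+2^{-\Omega(t^2)}.\tag{5}$$

Finally, consider the two actions $C_1,C_2$ of a node of height $t$. Condition on everything except the subtree rooted in the main child $w'$ of $C_1$. By (3), the congruence $F(C_1)\equiv F(C_2)$ prescribes $F(w')$ modulo $x^J$. Apply (5) at height $t-1$, with $J$ such that $Jc\gamma/5>K+2$. ∎

### Proof of Proposition 5

Let $d=\lceil\sqrt h\rceil$.

**(i)** Each chance node of the first $d$ stages has a main child of height at least $h-d$. By Proposition 1(i), all these nodes satisfy $N\ge m_{h-2d}$, except with probability at most $4^d2^{-2^d}$. For large $h$, we have $m_{h-2d}\ge l$. Then BL-BI$(l)$ sees only perfect lines in these stages, and always chooses the second action.

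By Proposition 3, with probability $1-O(4^d2^{-c(h-d)})$, no decision node of these stages has two actions with the same $N$. On this event, every optimal policy contains the spine of length $d$.

Exchanging the two actions of a node preserves both this event and the distribution of the tree. So, on this event, the $2^d$ possible spines are equally likely. The probability of success is therefore at most $2^{-d}+o(1)$.

**(ii)** Matrices at height $t\le\gamma h$ have at most $l$ lines and are not truncated. Take $J$ from Proposition 4 with $K=3/\gamma$. With probability at least $1-2^{-h}$, at every decision node of height greater than $\gamma h$, the two actions differ in some $c_j$ with $j<J$.

Put $n_J=c_0+\dots+c_{J-1}$. At such a node, the two matrices differ within their first $1+\min(n_J(C_1),n_J(C_2))$ lines. It remains to bound this minimum.

For a set $Z$ of heights, modify the tree in two ways. Give degree 1 to the side edges of all chance nodes with height in $Z$, and replace every leaf utility $\alpha$ by 1. Let $N^Z$ be the value of $N$ in the modified tree. Each trajectory of type less than $J$ becomes perfect for some $Z$ with $|Z|<J$. Hence
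$$n_J(C)\le\sum_{|Z|<J}N^Z(C).$$

We claim that, at a state of height $t$, the variable $N^Z$ is stochastically dominated by $2^zN_{t+z+2}$, where $z=|Z\cap[1,t]|$. This follows by induction on $t$.

- For $t=0$, we have $2p\le1-(1-p)^4\le P(N_2\ge1)$, because $p\le1/3$.
- A stage outside $Z$ applies the monotone and homogeneous recursion (1).
- A stage in $Z$ gives at most twice the maximum of four independent values. The maximum of four copies of $N_s$ is dominated by $N_{s+2}$.

The same domination holds at a chance node of height $t$, whose value is at most that of its parent.

Set $l^*=(2h+2)^Jm_{h+J+2+d}=2^{\gamma h+o(h)}$. There are at most $(h+1)^J$ sets $Z$. For $C$ of height $t$, Proposition 1(i) gives
$$P(n_J(C)>l^*)\le(h+1)^J\,2^{-(h-t+d)}.$$

The two actions of a node are independent, and there are $4^{h-t}$ decision nodes of height $t$. So the probability that both actions of some node have $n_J>l^*$ is at most
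$$\sum_{t=1}^h4^{h-t}(h+1)^{2J}4^{-(h-t+d)}=h(h+1)^{2J}4^{-d}\longrightarrow0.$$

Since $l>l^*$ for large $h$, BL-BI$(l)$ chooses an optimal action at every decision node with probability tending to 1. ∎

### Proof of Proposition 6

**Error.** We use induction on the subtree. The estimate is exact at a leaf. For $r=0$, the error is at most $N(w)\le2^t$. Taking a maximum preserves the bound. At a chance node, the error is at most $2\cdot2^{t-1-r}$ if the side degree is 1, and at most $2^{(t-1)-(r-1)}$ otherwise. In each case it is nonnegative.

**Cost.** Let $(Z_i)$ be a Galton–Watson process whose offspring has mean $\mu>1$ and a finite third moment. Then $\|Z_i\|_3=O(\mu^i)$. This follows by induction from
$$E[Z_{i+1}^2\mid Z_i]\le\mu^2Z_i^2+O(Z_i),\qquad E[Z_{i+1}^3\mid Z_i]\le\mu^3Z_i^3+O(Z_i^2).$$

It suffices to count visited states, starting from a decision node. The states reachable along edges of degree 1 form such a process with $\mu=2+2p$. Summing over generations gives the first bound.

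For the second bound, extend the tree to infinite depth, which can only increase the number of calls. A call on a decision node with parameter $r\ge1$ produces $2B$ calls on decision nodes with parameter $r$, and $2-B$ with parameter $r-1$, where $B$ is binomial$(2,p)$.

As $4p<1$, the calls that keep the parameter $r$ form a subcritical process with bounded offspring. Their total number $S$, including the initial call, has mean $1/(1-4p)$ and an exponential tail. Together they produce at most $2S$ calls with parameter $r-1$, and the mean number of these is $2(1-p)ES=\kappa$.

Let $Z_i$ count the calls at which the parameter has just become $r-i$, with $Z_0=1$. This is a Galton–Watson process of mean $\kappa$ with a finite third moment. By Minkowski's inequality, the number of visited states has norm at most
$$\|Z_r\|_3+\sum_{i<r}\|Z_i\|_3\|S\|_3=O(\kappa^r).\qquad∎$$

### Proof of Proposition 7

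**Correctness.** If $E_1>E_2+2^{t-r}$, Proposition 6 gives $N(C_1)>N(C_2)$, so $C_1$ is strictly better. The opposite case is symmetric. At a close node, the algorithm compares two matrices that are optimal by induction.

The nodes that the algorithm visits are selected by the data, so their costs are not unbiased samples. The following lemma controls every such selection. It is a tree analogue of the linear bounds for greedy lattice animals [15].

**Lemma 2.** *Give the states of height $t$ independent nonnegative weights distributed as $\eta$. For a state of height $t+j$, let $S_j$ be the maximum, over its policies, of the total weight of the states reached at height $t$. Then $\|S_j\|_3\le11\cdot2^j\|\eta\|_3$.*

*Proof.* We may assume $0<\|\eta\|_3<\infty$. Put $b_j=6^jE\eta^3$, $a_0=0$ and $a_{j+1}=2a_j+2b_j^{1/3}$. We show by induction that $E(S_j-a_j)_+^3\le b_j$. This is clear for $j=0$.

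Let $X,X'$ be independent copies of $(S_j-a_j)_+$, and let $y=2b_j^{1/3}$. Then
$$(X+X'-y)_+^3\le X^3+X'^3+4(X^3+X'^3)\mathbf 1_{\{X>y,\ X'>y\}}.$$
Markov's inequality gives $P(X>y)\le1/8$, so the right-hand side has mean at most $3b_j$. Since $S_{j+1}$ is the larger of two sums of two independent copies of $S_j$, we get $E(S_{j+1}-a_{j+1})_+^3\le6b_j$.

It follows that
$$\|S_j\|_3\le a_j+b_j^{1/3}=2^j\|\eta\|_3\sum_{i=0}^j(6^{1/3}/2)^i\le11\cdot2^j\|\eta\|_3.\qquad∎$$

**Choice of $\sigma$.** For $k\ge10$, we choose a rational $\sigma$ with $0<\sigma<1/g_k$ and $\kappa^{1-\sigma}<2$. This is possible if
$$(g_k-1)\lambda_k<1,\qquad\text{where }\lambda_k=\log_2\frac{k-1}{k-4}.$$
Since $g_k$ increases with $k$ and $\lambda_k$ decreases, three evaluations cover $10\le k\le18$.

| Range of $k$ | Bound on $g_k-1$ | Bound on $\lambda_k$ | Bound on the product |
|---|---|---|---|
| 10 | 1.62 | 0.59 | 0.96 |
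| 11–12 | 1.81 | 0.52 | 0.95 |
| 13–18 | 2.27 | 0.42 | 0.96 |

For $k\ge19$, Proposition 2 bounds the product by
$$\frac{3\log_2((k+1)/2)}{(k-4)\ln2}.$$
This expression is decreasing, and is less than 0.96 at $k=19$. For $k=10$, the value $\sigma=3/8$ works because $\kappa=3$ and $3^5<2^8$.

For $3\le k\le9$, take $\sigma=0$. In all cases, $\sigma<\gamma$.

**Close nodes are rare.** If a node $D$ of height $t$ is close, then $|N(C_1)-N(C_2)|\le2^{\sigma t+1}$. Condition on everything except the subtree rooted in the main child of $C_2$. Closeness then confines the value of $N$ at this child to an interval of length $2^{\sigma t+2}$. Proposition 3, applied with an exponent strictly between $\sigma$ and $\gamma$, gives

$$P(D\text{ is close}\mid\text{subtree of }C_1)=O(2^{-ct})\tag{6}$$

uniformly, for some $c>0$.

**Running time.** Let $T(w)$ be the running time of Solve$(w)$, which depends only on the subtree of $w$. Write $T_t$ for this variable at height $t$. For a chance node $C$, let $T(C)$ be the sum of $T$ over its two children.

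Let $\xi(D)$ be the time spent at $D$ outside recursive calls to Solve. Counts have $O(t)$ bits, and building and comparing the two matrices takes time $t^{O(1)}2^t$. For $k\ge10$, Proposition 6 and (6) give

$$\|\xi(D)\|_3\le(t+1)^{O(1)}\big(\kappa^{(1-\sigma)t}+2^{t-ct/3}\big).\tag{7}$$

For $k\le9$, the same bound holds with $(2+2p)^t$ in place of $\kappa^{(1-\sigma)t}$.

Put $\eta(D)=\xi(D)+\mathbf 1_{\{D\text{ is close}\}}T(C_1)$, and let $\eta=T=O(1)$ at leaves. In both branches of the algorithm,
$$T(D)\le\eta(D)+\max(T(C_1),T(C_2)).$$
So $T_h$ is at most the maximum, over policies, of the sum of $\eta$ over the states reached. We bound this by maximizing separately at each height. The weights at height $t$ are independent copies of one variable $\eta_t$, so Lemma 2 gives
$$\|T_h\|_3\le11\sum_{t=0}^h2^{h-t}\|\eta_t\|_3.$$

By (6), the second term of $\eta(D)$ has norm $O(2^{-ct/3})\|T_{t-1}\|_3$. With $\tau_t=2^{-t}\|T_t\|_3$, we obtain
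$$\tau_h\le A_h+\sum_{t=1}^h\beta_t\tau_{t-1},\qquad\beta_t=O(2^{-ct/3}).$$
Here $A_h$ is nondecreasing and collects the contributions of $\xi$ and of the leaves. Induction gives
$$\tau_h\le A_h\prod_{t=1}^h(1+\beta_t)=O(A_h).$$

By (7), $A_h=O(1)$ for $k\ge10$, and $A_h\le h^{O(1)}(1+p)^h$ for $k\le9$. Both claims follow from $ET_h\le2^h\tau_h$. ∎

### Proof of Proposition 8

The output policy reaches $2^{h-1}$ decision nodes of height 1. Suppose that no random degree below one of them has been read. These degrees can be changed so that the other action is strictly better there. The same run then returns a policy that is not optimal, a contradiction.

For the second claim, give every edge degree 1 and every leaf utility $\alpha$. Suppose that a leaf outside the output policy has not been read. Raising its utility to 1 makes the output suboptimal. There are $4^h-2^h$ such leaves. ∎
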